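# Counting $k$-Testable Languages and Their Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-testable language in the strict sense ($k$-TSS) is given by a $k$-test vector, which lists the allowed prefixes, suffixes and segments. Most vectors contain entries that no accepted string uses, so counting vectors does not count languages. We determine the number of $k$-TSS languages over $q\ge2$ symbols up to a factor $1+o(1)$: it is $c\,\mu^{q^k}$, for positive constants $c$ and $\mu$ that depend only on $q$. A formula of the same shape, with a base $\beta$, counts the subshifts defined by segments of length $k$. The base $\beta$ also governs the number of unions of $k$-TSS languages and the number of clusters that such a union may require. For two symbols, $5.066<\mu<5.068$ and $1.640<\beta<1.654$. As a consequence, we answer a question of Tan and Shallit on the sets of factors of a word.

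**Keywords:** $k$-testable languages · union of languages · asymptotic enumeration · de Bruijn graphs

## 1 Introduction

The size of a class of languages tells us how many bits a learner needs to store a hypothesis. The $k$-testable languages in the strict sense ($k$-TSS) [13] form one of the standard finite classes of grammatical inference [5]. Linard, de la Higuera and Vaandrager [10] connect them to *$k$-test vectors* by a Galois connection, and show that each language has a least vector, the one without *junk*. They use the finiteness of the class to learn unions of $k$-TSS languages, and remark that their first algorithm may produce a huge number of vectors.

We ask how large these numbers are. Vectors are easy to count, but junk is not. For example, let $k=3$ and allow the prefix $aa$, the suffix $aa$ and the segments $aaa$, $aab$, $bbb$. The segment $aab$ is junk for a local reason: nothing can follow $ab$. The segment $bbb$ can be continued forever in both directions, and yet it is junk too.

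We have not found the number of $k$-TSS languages in the literature. Regular languages have been counted by their number of states [1]. McGoff [12] studies the subshift defined by a random set of allowed segments, which amounts to sampling descriptions rather than the objects described. The closest work is that of Tan and Shallit [16]. They show that the number $R^\circ_k$ of sets of length-$k$ factors of circular binary words lies between $(\sqrt2)^{2^k}$ and $(\sqrt[4]{10})^{2^k}$, with bases about $1.41$ and $1.78$. They ask whether $(R^\circ_k)^{1/2^k}$ converges.

Our first contribution is an asymptotic equivalent, over every alphabet of size $q\ge2$, for the number $N_k$ of $k$-TSS languages:
$$N_k\sim c\,\mu^{q^k}\qquad(k\to\infty).$$
This requires knowing $\log N_k$, which has order $q^k$, to within $o(1)$. De Bruijn graphs have a local limit [6], and local convergence is known to determine the leading term of the logarithm of suitable weighted sums [15], but it leaves an error $o(q^k)$. We show that on de Bruijn graphs this error converges to a constant.

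Our second contribution concerns unions. We obtain an equivalent $c'\beta^{q^k}$ for the number of subshifts defined by segments of length $k$. We then show that $R^\circ_k$, the number of vectors of single strings, the worst-case number of clusters, and the logarithm of the number of unions are all $\beta^{(1+o(1))q^k}$. In particular, the limit of Tan and Shallit exists, and we locate it between $1.640$ and $1.654$.

Section 2 expresses the absence of local junk by a weighted sum, and Section 3 estimates such sums. Languages are counted in Section 4 and unions in Section 5. Section 6 bounds the constants for two symbols.

## 2 $k$-Testable Languages

### 2.1 Strings and Graphs

We fix $q\ge2$ and identify the alphabet $\Sigma$ with $\mathbb Z/q\mathbb Z$. Constants may depend on $q$, and $\log$ is the natural logarithm.

Graphs are finite and directed. They may have loops, but no parallel edges. Walks and cycles follow the directions of edges, whereas *connected* and *distance* ignore them. A graph is *$q$-regular* if all in-degrees and out-degrees equal $q$. We write $\hom(H,G)$ and $\operatorname{inj}(H,G)$ for the numbers of homomorphisms and of injective homomorphisms from $H$ to $G$.

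For $n\ge1$, the *de Bruijn graph* $B_n$ has vertex set $\Sigma^n$. Each string of $\Sigma^{n+1}$ is an edge from its prefix to its suffix. This graph is $q$-regular. It has $q^\ell$ closed walks of length $\ell\geq1$, one for each infinite sequence with period $\ell$. We use two classical facts.

- **(F1)** Some set of $O(q^n/n)$ vertices meets every cycle of $B_n$ [14, 2].
- **(F2)** A string with periods $d$ and $d'$ and length at least $d+d'$ has period $\gcd(d,d')$ [4].

### 2.2 $k$-Test Vectors

We assume $k\ge3$ and follow the conventions of [10].

**Definition 1.** A *$k$-test vector* $Z=\langle I,F,T,C\rangle$ consists of sets $I,F\subseteq\Sigma^{k-1}$, $T\subseteq\Sigma^k$ and $C\subseteq\Sigma^{<k}$ with $C\cap\Sigma^{k-1}=I\cap F$. It denotes the *$k$-TSS language*
$$\gamma_k(Z)=C\cup\big((I\Sigma^*\cap\Sigma^*F)\setminus\Sigma^*(\Sigma^k\setminus T)\Sigma^*\big).$$
The number of $k$-TSS languages is $N_k$.

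We read the triple $(I,F,T)$ as an automaton. Its *states* are the vertices of $B_{k-1}$, and its *transitions* are the edges in $T$. Strings of $\gamma_k(Z)$ of length at least $k-1$ correspond to walks from $I$ to $F$. The triple is *trim* if every element of $I$, $F$ and $T$ lies on such a walk. This is the absence of junk in the sense of [10].

Deleting junk preserves the language, and a trim triple can be read off from its language. Strings shorter than $k-1$ may be chosen freely. Hence
$$N_k=2^{(q^{k-1}-1)/(q-1)}\cdot\#\{\text{trim triples}\}.\tag{1}$$

**Definition 2.** A state *has an entry* if it is in $I$ or has an incoming transition. It *has an exit* if it is in $F$ or has an outgoing transition. It is *idle* if it has neither. A triple is *locally trim* if every state that is not idle has both.

A *forward trap* is a strongly connected component of the automaton that contains a cycle, is disjoint from $F$, and is left by no transition. *Backward traps* are defined in the same way with $I$ and entering transitions.

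**Proposition 1.** *A triple is trim iff it is locally trim and has no trap.*

*Proof.* A trim triple is locally trim, and it has no trap because the transitions of a trap are junk. Conversely, consider a non-idle state of a locally trim triple without traps. From it we can reach a component that no transition leaves. The states of this component are not idle, so they have exits. If the component were disjoint from $F$, it would contain a cycle and be a trap. So the state reaches $F$, and by symmetry it is reached from $I$. ∎

### 2.3 Blocks

**Definition 3.** A *weight* is a function $w:\{0,\dots,q\}^2\to\mathbb R$. For a set $J$ of edges of a $q$-regular graph $G=(V,E)$, let $w_v(J)=w(i,j)$, where $i$ edges of $J$ enter $v$ and $j$ edges of $J$ leave $v$. We put
$$P_w(G)=\sum_{J\subseteq E}\ \prod_{v\in V}w_v(J).$$
The weight is *small*, with bound $\delta\in(0,1)$, if
$$w(0,0)=1\qquad\text{and}\qquad\sum_{(i,j)\ne(0,0)}\binom qi\binom qj|w(i,j)|\le\delta .$$

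Let $n=k-2$, so that the states are the *edges* of $B_n$. The *block* of a triple at $v\in\Sigma^n$ consists of the $q^2+2q$ bits
$$[avb\in T],\qquad[av\in F],\qquad[vb\in I]\qquad(a,b\in\Sigma).$$
Choosing a triple is the same as choosing a block at every vertex of $B_n$. For $q=2$, the first group of bits corresponds to the *nets* of [16].

The *row* of the state $av$ consists of $[av\in F]$ and the $q$ bits $[avb\in T]$. The *column* of the state $vb$ consists of $[vb\in I]$ and the $q$ bits $[avb\in T]$. A state has an exit iff its row is nonzero, and an entry iff its column is nonzero. Let $M(i,j)$ count the blocks whose zero rows are exactly $i$ prescribed rows and whose zero columns are exactly $j$ prescribed columns.

**Proposition 2.** *There are $P_M(B_{k-2})$ locally trim triples, and the weight $M/M(0,0)$ is small.*

*Proof.* The locally trim triples whose set of idle states is $J$ number $\prod_vM_v(J)$. This proves the first claim.

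The sum $\sum_{i,j}\binom qi\binom qjM(i,j)$ counts all blocks, so it remains to see that $M(0,0)$ counts more than half of them. A uniformly random block has a zero row or column with probability less than $2q\cdot2^{-q-1}\le\frac12$. The union bound is strict because the events overlap. ∎

## 3 Weighted Sums on de Bruijn Graphs

In this section $w$ is a small weight with bound $\delta$, possibly with negative values. We first expand $\log P_w(G)$ in subgraph counts. We then study these counts for $G=B_n$.

### 3.1 Generalities

Let $G=(V,E)$ be $q$-regular. For $X\subseteq V$, let $\partial X$ be the set of edges with exactly one end in $X$. For $D\subseteq\partial X$, define
$$P(X,D)=\sum_{J\subseteq E(G-X)}\ \prod_{v\notin X}w_v(J\cup D),\qquad P(X)=P(X,\emptyset),\qquad\rho(X,D)=\frac{P(X,D)}{P(X)}.$$
Thus $P(\emptyset)=P_w(G)$ and $P(V)=1$.

Let $v\notin X$ and $X'=X\cup\{v\}$. Below, $A$ ranges over the sets of edges of $G-X$ incident with $v$. Splitting off these edges gives
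$$P(X,D)=\sum_Aw_v(D\cup A)\,P\big(X',(D\cup A)\cap\partial X'\big).$$
As long as the denominators are nonzero, it follows that $P(X)/P(X')=1+y(X,v)$, where
$$y(X,v)=\sum_{A\ne\emptyset}w_v(A)\,\rho(X',A\cap\partial X'),\tag{2}$$
and that
$$\rho(X,D)=\sum_Aw_v(D\cup A)\,\rho\big(X',(D\cup A)\cap\partial X'\big)-\sum_{A\ne\emptyset}w_v(A)\,\rho(X',A\cap\partial X')\,\rho(X,D).\tag{3}$$
Such recursions are standard for polymer systems [7]. The coefficients in (2) have absolute sum at most $\delta$. So do those in (3) when $v$ is incident with $D$, because they are then values of $w_v$ on distinct nonempty sets of edges at $v$.

**Lemma 1.** *We have $P(X)>0$ and $|y(X,v)|\le\delta$. Moreover, $|\rho(X,D)|\le\delta^j$, where $j$ is the number of vertices outside $X$ incident with $D$.*

*Proof.* We use downward induction on $|X|$. The case $X=V$ is trivial. Otherwise (2) gives $|y(X,v)|\le\delta$ for every $v\notin X$, so $P(X)>0$. If $D=\emptyset$, then $\rho(X,D)=1$.

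If $D\ne\emptyset$, choose $v\notin X$ incident with $D$, and let $\sigma=\sum_{A\ne\emptyset}|w_v(A)|$. By (3) and the induction hypothesis,
$$|\rho(X,D)|\le(\delta-\sigma)\delta^{j-1}+\sigma|\rho(X,D)|.$$
The claim follows from $\delta-\sigma\le\delta(1-\sigma)$. ∎

We can evaluate these quantities by a random procedure. It maintains a sign $\varepsilon$, initially $1$, and a list of factors. Each factor has the form $y(X,v)$, or $\rho(X,D)$ with $D\ne\emptyset$. One *step* treats the first factor as follows.

1. For $y(X,v)$, use (2). For $\rho(X,D)$, choose uniformly a vertex $v\notin X$ incident with $D$, and use (3). In both cases we say that the step *visits* $v$.
2. Choose a term of the right-hand side with probability $|\text{coefficient}|/\delta$. Multiply $\varepsilon$ by the sign of its coefficient. Replace the first factor by the $\rho$-factors of the term, omitting those with an empty edge set.
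3. With the remaining probability, set $\varepsilon=0$ and keep the list.

Consider $\delta^t\varepsilon_t$ times the product of the list after $t$ steps. By (2) and (3), this is a martingale until the time $\tau$ at which the list becomes empty. By Lemma 1, its absolute value is at most $\delta^t$. Therefore
$$\text{product of the initial list}=\mathbb E[\delta^\tau\varepsilon_\tau],\tag{4}$$
where runs with $\tau=\infty$ contribute $0$.

The next lemma turns the procedure into an expansion that is valid on all $q$-regular graphs at once. Its first identity will let us bound subgraph counts from above, on average, once we have bounded them from below.

**Lemma 2.** *For each $s\ge1$ there is a finite family $\mathcal F_s$ of triples $(H,p,\xi)$, with $H$ a connected graph on at most $2qs+1$ vertices, $p\ge0$ and $|\xi|\le1$, such that every $q$-regular graph $G=(V,E)$ satisfies*
$$\sum_{\mathcal F_s}p\operatorname{inj}(H,G)=|V|\qquad(s\ge1),\tag{5}$$
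$$\log P_w(G)=\sum_{s\ge1}\delta^s\sum_{\mathcal F_s}p\,\xi\operatorname{inj}(H,G).\tag{6}$$

*Proof.* Order $V$ uniformly at random, and let $X_o$ be the set of vertices preceding $o$. By telescoping,
$$\log P_w(G)=\sum_{o\in V}\log\big(1+y(X_o,o)\big).$$

For a given *root* $o$, run the procedure on $y=y(X_o,o)$. Whenever the list becomes empty, put $y$ on it again and continue with the current sign. Let $\tau_j\ge j$ be the $j$-th time at which the list becomes empty. Given the order, the rounds are independent, so (4) yields $y^j=\mathbb E[\delta^{\tau_j}\varepsilon_{\tau_j}]$.

Put $\xi_s=(-1)^{j+1}\varepsilon_s/j$ if $s=\tau_j$ for some $j$, and $\xi_s=0$ otherwise. Expanding $\log(1+y)$ and averaging over the order gives the absolutely convergent series
$$\log P_w(G)=\sum_{s\ge1}\delta^s\sum_{o\in V}\mathbb E_o[\xi_s].$$

Let $H$ be the graph formed by all edges incident with the vertices visited in the first $s$ steps. It is connected and has at most $2qs+1$ vertices. The *record* of these steps consists of $H$, the root, the set $X_o\cap V(H)$ and the sequence of choices made. It determines $\xi_s$. Up to isomorphism, only finitely many records of $s$ steps occur in $q$-regular graphs.

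Fix such a record $\mathcal R$, with graph $H$ on $h$ vertices, and an injective homomorphism $\varphi:H\to G$. A visited vertex already has in-degree and out-degree $q$ in $H$, so all edges of $G$ at its image come from $H$. Consequently, the probability that the run from the image of the root has record $\varphi(\mathcal R)$ depends only on $\mathcal R$. Indeed, it is the product of the probabilities of the recorded choices and of $i!\,(h-1-i)!/h!$, where $i=|X_o\cap V(H)|$.

Let $p$ be this probability divided by the number of automorphisms of $\mathcal R$. Then $p\operatorname{inj}(H,G)$ is the sum, over all roots in $G$, of the probability that the record is isomorphic to $\mathcal R$. Let $\mathcal F_s$ contain one triple $(H,p,\xi_s)$ for each isomorphism type. This proves (6). Identity (5) says that, for each root, the probabilities of all records add up to $1$. ∎

### 3.2 Subgraphs of de Bruijn Graphs

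A *height function* on $H$ is a map $\ell:V(H)\to\mathbb Z$ with $\ell(v)=\ell(u)+1$ for every edge $u\to v$.

**Lemma 3.** *Let $H$ be connected, with $h$ vertices. There are numbers $a_H\ge0$ and $b_H$ such that $\operatorname{inj}(H,B_n)=a_Hq^n+b_H$ for all $n>3h$. If $H$ has no height function, then $a_H=0$.*

*Proof.* By Möbius inversion over the partitions of $V(H)$, the function $\operatorname{inj}(H,\cdot)$ is a linear combination of the functions $\hom(H',\cdot)$ for the quotients $H'$ of $H$ [11]. These quotients are connected and have at most $h$ vertices. It therefore suffices to prove that, for $n>3h$, the number $\hom(H,B_n)$ is a constant multiple of $q^n$ if $H$ has a height function, and is constant otherwise.

A homomorphism assigns a symbol to each *cell* $(u,i)\in V(H)\times\{1,\dots,n\}$. Every edge $u\to v$ *links* $(u,i+1)$ to $(v,i)$ for $1\le i<n$, and linked cells must receive equal symbols. So $\log_q\hom(H,B_n)$ is the number of equivalence classes generated by the links.

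Choose a height function $\ell$ on a spanning tree of $H$, with values in $\{0,\dots,h-1\}$. Give the cell $(u,i)$ the *position* $\ell(u)+i$. An edge $e=(u\to v)$ links positions at distance $d_e=|\ell(v)-\ell(u)-1|\le h$. The graph $H$ has a height function iff all $d_e$ vanish.

Call the positions $h+1,\dots,n-1$ *central*. There are at least $2h$ of them. Every vertex has a cell at each central position, and the tree puts all cells at that position in one class.

A class without a central cell lies entirely below or entirely above the central positions. The number of such classes does not depend on $n$: the links at cells below are the same for all $n>3h$, and those at cells above are the same up to translation.

If all $d_e$ vanish, there are $n-h-1$ further classes. Otherwise let $d$ be the greatest common divisor of the nonzero $d_e$. The sequence of classes at the central positions has every nonzero $d_e$ as a period, so it has period $d$ by (F2). Links preserve positions modulo $d$, so there are exactly $d$ further classes. ∎

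**Corollary 1.** *Fix $h$, and let $G_n$ be the union of all connected subgraphs of $B_n$ that have at most $h$ vertices and contain a cycle. The graphs $G_n$ are isomorphic for all large $n$.*

*Proof.* A graph with a cycle has no height function. By Lemma 3, the size of $G_n$ is therefore bounded.

Call a connected graph *covered* if it is a union of connected subgraphs that have at most $h$ vertices and contain a cycle. The components of $G_n$ are covered, and every copy in $B_n$ of a covered graph $H$ lies in $G_n$. Hence
$$\operatorname{inj}(H,B_n)=\sum_{H'}m_n(H')\operatorname{inj}(H,H'),$$
where $m_n(H')$ counts the components of $G_n$ isomorphic to $H'$. Let $H$ and $H'$ range over the finitely many covered graphs within the size bound, ordered by number of edges. This linear system is triangular with nonzero diagonal. Its left-hand sides are eventually constant, and thus so are the $m_n(H')$. ∎

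Lemma 3 says nothing when $H$ is large compared with $n$. The following inequality holds for all $n$. Its proof uses a random version of the bipermutive maps of Hedlund [8], which include Lempel's homomorphism between de Bruijn graphs [9].

**Lemma 4.** *For every connected graph $H$ with $h$ vertices and every $n\ge1$,*
$$\operatorname{inj}(H,B_n)\ \ge\ a_H\Big(q^n-q\binom h2\Big).$$

*Proof.* We may assume $a_H>0$, so $H$ has a height function $\ell$. Let $d>n$, and choose independent uniformly random functions $g_j:\Sigma^{d-1}\to\Sigma$ for $j\in\mathbb Z$. To an injective homomorphism $\varphi:H\to B_{n+d}$ we associate a map $\psi:V(H)\to\Sigma^n$. If $\varphi(u)=x_1\cdots x_{n+d}$, then
$$\psi(u)_i=x_i+g_{\ell(u)+i}(x_{i+1}\cdots x_{i+d-1})+x_{i+d}\qquad(1\le i\le n).$$
For an edge $u\to v$ and $i<n$ we have $\psi(v)_i=\psi(u)_{i+1}$, so $\psi$ is a homomorphism to $B_n$.

Fix the functions $g_j$. The displayed equation can be solved for $x_i$ or for $x_{i+d}$. Hence $\psi(u)$ and any $d$ consecutive symbols of $\varphi(u)$ determine $\varphi(u)$. Given $\psi$, there are thus $q^d$ possibilities for $\varphi$ at one vertex, and its value at a vertex determines its values at the neighbours. The map $\varphi\mapsto\psi$ is therefore at most $q^d$-to-one.

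Now fix $\varphi$ and $u\ne v$. We bound the probability of the $n$ equations $\psi(u)_i=\psi(v)_i$.

- Suppose the heights differ, say $\ell(u)<\ell(v)$. The function $g_{\ell(v)+i}$ occurs on only one side of the $i$-th equation, and in no earlier equation. The probability is $q^{-n}$.
- Suppose $\ell(u)=\ell(v)$. The equations are independent. The $i$-th has probability $1/q$ unless $\varphi(u)$ and $\varphi(v)$ agree at indices $i+1,\dots,i+d-1$. If this exception occurs for at most one $i$, the probability is at most $q^{1-n}$. If it occurs for two values of $i$, then the two strings agree at $d$ consecutive indices, since $d>n$. In that case $\psi(u)=\psi(v)$ would imply $\varphi(u)=\varphi(v)$, so the probability is $0$.

Thus $\psi$ is injective with probability at least $1-\binom h2q^{1-n}$. Averaging over the $g_j$ gives
$$\operatorname{inj}(H,B_n)\ge q^{-d}\operatorname{inj}(H,B_{n+d})\Big(1-\binom h2q^{1-n}\Big).$$
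Let $d\to\infty$ and apply Lemma 3. ∎

### 3.3 The Asymptotic Formula

**Theorem 1.** *For every small weight $w$ there are real numbers $a$, $b$ and $\theta\in(0,1)$ such that*
$$\log P_w(B_n)=a\,q^n+b+O(\theta^n).$$

*Proof.* Let $h_s=2qs+1$. Dividing (5) for $G=B_n$ by $q^n$ and letting $n\to\infty$ shows that $\sum_{\mathcal F_s}p\,a_H=1$. By (5) again, for every $n$ the numbers
$$p\,\big(\operatorname{inj}(H,B_n)-a_Hq^n\big),\qquad(H,p,\xi)\in\mathcal F_s,$$
add up to zero. By Lemma 4, the negative ones have absolute sum at most $q\binom{h_s}2$. So all of them together have absolute sum at most $qh_s^2$. It follows that
$$\Delta_s(n)=\sum_{\mathcal F_s}p\,\xi\,\big(\operatorname{inj}(H,B_n)-a_Hq^n\big)$$
satisfies $|\Delta_s(n)|\le qh_s^2$ for all $n$. By Lemma 3, it takes a constant value $\Delta_s$ for $n>3h_s$.

Put $a=\sum_s\delta^s\sum_{\mathcal F_s}p\,\xi\,a_H$ and $b=\sum_s\delta^s\Delta_s$. Both series converge absolutely. By (6),
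$$\big|\log P_w(B_n)-aq^n-b\big|\le\sum_{s:\ 3h_s\ge n}2qh_s^2\,\delta^s,$$
which is exponentially small in $n$. ∎

The proof also gives $|\log P_w(B_n)-aq^n|\le q\sum_sh_s^2\delta^s$ for every $n$. For a rational weight, $a$ can therefore be computed to any precision.

## 4 Counting $k$-TSS Languages

Proposition 2 and Theorem 1 count the locally trim triples. It remains to show that the fraction without traps has a positive limit.

Let $n=k-2$, $G=B_n$ and $w=M/M(0,0)$. This weight is nonnegative and small, with $1+\delta=2^{q^2+2q}/M(0,0)$. Probabilities in this section refer to a uniformly random locally trim triple.

An assignment of blocks to $X\subseteq\Sigma^n$ is *consistent* if, for each state with both ends in $X$, the row is zero iff the column is zero. Such an assignment determines the set $D\subseteq\partial X$ of boundary states that must be idle. Counting its extensions as in Proposition 2, we find that it has probability
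$$M(0,0)^{-|X|}\,\frac{P(X)}{P(\emptyset)}\,\rho(X,D).\tag{7}$$
Other assignments have probability $0$. Since $w\ge0$, we have $y\ge0$ in (2), and so $P(X)\le P(\emptyset)$. By Lemma 1, every assignment to $X$ is thus at most $(1+\delta)^{|X|}$ times as likely as it would be under independent fair bits.

**Lemma 5.** *The probability that there is a trap with more than $r$ states tends to $0$ as $r\to\infty$, uniformly in $k$.*

*Proof.* By reversing strings and exchanging $I$ and $F$, we need only treat forward traps. Let each state that has outgoing transitions select one of them, uniformly and independently. Every forward trap contains a cycle of selected transitions that avoids $F$.

Fix a cycle of length $\ell$ in $B_{k-1}$. Under fair bits, each of its states lies outside $F$ and selects the next transition of the cycle with probability at most $1/(2q)$. These events concern disjoint rows, so they are independent. The rows lie in at most $\ell$ blocks. In our distribution, the probability of all these events is therefore at most $((1+\delta)/(2q))^\ell$. There are at most $q^\ell$ cycles of length $\ell$. So the probability that some forward trap has no cycle of length at most $m$ is at most
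$$\sum_{\ell>m}\Big(\frac{1+\delta}2\Big)^\ell.$$

Next, condition on $I$ and $T$. At most $q^{m+1}$ strongly connected components contain a cycle of length at most $m$. For the states with outgoing transitions, membership in $F$ does not affect local trimness, and so is given by independent fair bits. Hence the probability that one of these components has more than $r$ states and avoids $F$ is at most $q^{m+1}2^{-r}$.

Both bounds are independent of $k$. Choose first $m$ and then $r$ large. ∎

**Lemma 6.** *For fixed $r$, the probability that there is no trap with at most $r$ states converges as $k\to\infty$.*

*Proof.* Let $X_n$ be the set of vertices of $B_n$ within distance $r$ of a cycle of length at most $r$. Its size is bounded independently of $n$. The states of a trap with at most $r$ states form a connected set of at most $r$ edges of $B_n$ that contains a cycle. So they all have both ends in $X_n$.

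Whether such a set is a trap depends only on the rows and columns of its states. Our event is thus determined by the blocks on $X_n$. By (7), its probability is
$$\frac{\sum'\rho(X_n,D)}{\sum\rho(X_n,D)},\tag{8}$$
where $\sum$ runs over the consistent assignments to $X_n$, and $\sum'$ over those without such a trap. The number of terms is bounded in terms of $r$. The denominator is at least $1$, because the assignment of all ones has $D=\emptyset$.

Fix $t$. By (4), the first $t$ steps of the random procedure determine $\rho(X_n,D)$ to within $\delta^t$. These steps inspect only edges with an end within distance $t$ of $X_n$. All these edges lie in the graph $G_n$ of Corollary 1, for $h=2r+t+1$.

For large $n$ and $n'$, choose an isomorphism from $G_n$ to $G_{n'}$. It maps $X_n$ onto $X_{n'}$. The bits of a block are indexed by the incoming edges, the outgoing edges and their pairs, so the isomorphism also matches the terms of (8). Matching terms differ by at most $2\delta^t$. The two probabilities therefore differ by $O(\delta^t)$, with a constant depending only on $q$ and $r$. As $t$ is arbitrary, they form a Cauchy sequence. ∎

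We can now prove our main result.

**Theorem 2.** *For every $q\ge2$ there are constants $c>0$ and $\mu>1$ such that*
$$N_k=(c+o(1))\,\mu^{q^k}\qquad(k\to\infty).$$

*Proof.* Let $\pi_k$ be the probability that a locally trim triple is trim. By Proposition 1 and Lemma 5, the convergent sequences of Lemma 6 approximate $(\pi_k)$ uniformly. So $\pi_k$ has a limit $\pi$.

To see that $\pi>0$, choose $r$ so that, for every $k$, at least half of the locally trim triples have no trap with more than $r$ states. Let $X_n$ be as in Lemma 6. Given such a triple, add to both $I$ and $F$ all non-idle states with both ends in $X_n$. This preserves local trimness, destroys all traps and creates none, so the result is trim. The map is at most $4^{q|X_n|}$-to-one. Hence $\pi_k\ge\frac12\,4^{-q|X_n|}$, which is bounded away from $0$.

By (1), Proposition 2 and Theorem 1,
$$N_k=2^{(q^{k-1}-1)/(q-1)}\,\big(M(0,0)\,e^a\big)^{q^{k-2}}\,e^{b+o(1)}\,\pi_k .$$
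This is the claimed formula, with
$$\mu^{q^2}=2^{q/(q-1)}M(0,0)\,e^a,\qquad c=2^{-1/(q-1)}e^b\,\pi .$$
Finally, $w\ge0$ gives $P_w(B_n)\geq1$. So $a\ge0$ and $\mu>1$. ∎

## 5 Counting Unions of $k$-TSS Languages

The vector of a single string has at most one prefix and one suffix. We therefore begin with triples that have none.

### 5.1 Essential Sets

**Definition 4.** A set $T\subseteq\Sigma^k$ is *essential* if $(\emptyset,\emptyset,T)$ is locally trim. The number of essential sets is $S_k$.

A set is essential iff each of its transitions lies on a bi-infinite walk. So $S_k$ is also the number of subshifts of $\Sigma^{\mathbb Z}$, including the empty one, that can be defined by forbidding strings of length $k$.

Let $M^\circ$ be defined like $M$, but counting only blocks whose bits for $I$ and $F$ are zero. As in Proposition 2, $S_k=P_{M^\circ}(B_{k-2})$. For $q=2$, with indices $0,1,2$, we have
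$$M^\circ=\begin{pmatrix}7&1&0\\1&1&0\\0&0&1\end{pmatrix},$$
and $M^\circ/7$ is not small. We repair this by a holographic transformation [17]. As in the loop calculus of [3], we choose it so that the entries $(0,1)$ and $(1,0)$ nearly vanish.

**Lemma 7.** *Let $q=2$, let $(s,t)\ne(0,0)$ be real, and put*
$$Q=\begin{pmatrix}s^2&2st&t^2\\-st&s^2-t^2&st\\t^2&-2st&s^2\end{pmatrix}.$$
*For every weight $w$ and every $2$-regular graph $G=(V,E)$, we have $P_w(G)=(s^2+t^2)^{-2|V|}P_{QwQ^{\mathsf T}}(G)$.*

*Proof.* Write $P_w(G)$ as a sum over assignments of bits $x,x'$ to the two ends of each edge, with a factor $[x=x']$ for each of the $2|V|$ edges. For $O=\begin{pmatrix}s&t\\-t&s\end{pmatrix}$ we have
$$[x=x']=(s^2+t^2)^{-1}\sum_{z\in\{0,1\}}O_{zx}O_{zx'}.$$
Substitute this, fix the bits $z$, and sum over the bits at each vertex. On a symmetric function of two bits, listed by their sum, applying $O$ to both bits is multiplication by $Q$. This happens once for the incoming edges and once for the outgoing edges. ∎

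**Theorem 3.** *For every $q\ge2$ there are $c'>0$, $\beta>0$ and $\theta\in(0,1)$ such that $S_k=(c'+O(\theta^k))\,\beta^{q^k}$.*

*Proof.* For $q\ge3$, more than half of the binary $q\times q$ matrices have no zero row or column. For $q=3$ there are $7^3-3\cdot3^3+3=265$ such matrices out of $512$. For $q\ge4$, the fraction with a zero row or column is less than $2q\cdot2^{-q}\le\frac12$. So $M^\circ/M^\circ(0,0)$ is small and Theorem 1 applies.

For $q=2$, take $(s,t)=(11,2)$ in Lemma 7. Then
$$QM^\circ Q^{\mathsf T}=\begin{pmatrix}115087&-209&-3212\\-209&12413&-1666\\-3212&-1666&16337\end{pmatrix}.\tag{9}$$
After division by $115087$, this weight is small, because
$$\frac{4\cdot209+2\cdot3212+4\cdot12413+4\cdot1666+16337}{115087}=\frac{79913}{115087}<0.6944 .$$
So Theorem 1 applies again. ∎

### 5.2 Single Strings and Unions

Let $L_x$ be the smallest $k$-TSS language containing the string $x$, which is written $\gamma_k\circ\alpha_k(\{x\})$ in [10]. If $|x|<k-1$, then $L_x=\{x\}$. Otherwise $L_x$ allows exactly the prefix, the suffix and the segments of $x$, and contains no string shorter than $k-1$. The learner of [10] forms the union of the $L_x$ over a sample, and then clusters them without changing the union. We consider five numbers.

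- $W_k$ is the number of distinct languages $L_x$.
- $U_k$ is the number of distinct unions of $k$-TSS languages.
- $K_k$ is the maximum, over all samples $\mathcal S$, of the least number of $k$-TSS languages with union $\bigcup_{x\in\mathcal S}L_x$.
- $R_k$ is the number of nonempty sets that are the set of length-$k$ segments of some string.
- $R^\circ_k$ is the corresponding number for circular strings. It counts the nonempty edge sets of strongly connected subgraphs of $B_{k-1}$.

**Theorem 4.** *Let $\beta$ be as in Theorem 3. Each of $R^\circ_k$, $R_k$, $W_k$, $K_k$ and $\log_2U_k$ equals*
$$\exp\Big(q^k\log\beta+O\big(q^k(\log k)^2/k\big)\Big).$$
*In particular, $(R^\circ_k)^{1/q^k}$ converges to $\beta$.*

*Proof.* We compare all five numbers with $S_k$.

*Upper bounds.* Clearly $R^\circ_k\le R_k\le W_k$. A union of $k$-TSS languages is the union of the $L_x$ that it contains. So $K_k\le W_k$ and $\log_2U_k\le W_k$.

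Let $|x|\ge k-1$, and let $u$ and $u'$ be the first and last states of its walk. Adding the unique walk of length $k-1$ from $u'$ to $u$ turns the segment set of $x$ into an essential set. We recover $L_x$ from this set, the states $u,u'$, and $k-1$ bits telling which added transitions were already present. Hence
$$W_k\le q^{k-1}+q^{2k-2}\,2^{k-1}S_k .$$

*A lower bound on $R^\circ_k$.* Let $k$ be large and $r=\lceil2\log_qk\rceil$. Let $Y$ be the set of states that contain $0^r$ when read circularly. Then $|Y|\le kq^{k-1-r}\le q^{k-1}/k$.

The subgraph of $B_{k-1}$ induced by $Y$ is strongly connected. Indeed, we can rotate a state of $Y$ until it ends in $0^r$, and then append zeros until we reach $0^{k-1}$, without leaving $Y$. The reverse direction is symmetric. Moreover, every state has a walk of length $r$ to $Y$, and one of length $r$ from $Y$.

Let $T$ be essential. By (F1), it has $O(q^k/k)$ strongly connected components that contain a cycle. Add to $T$ all transitions within $Y$. For each of these components, also add a walk of length $r$ to $Y$ and one from $Y$. Every transition of $T$ lies on a walk in $T$ from a cycle to a cycle, so the result is strongly connected.

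We have added at most $t$ transitions, where $t=\Theta(q^k\log k/k)$ does not depend on $T$. Each result thus comes from at most $\sum_{i\le t}\binom{q^k}i\le(eq^k/t)^t$ essential sets. Therefore
$$S_k\le R^\circ_k\exp\big(O(q^k(\log k)^2/k)\big).$$

*Lower bounds on $U_k$ and $K_k$.* Among the sets counted by $R^\circ_k$, there is a family $\mathcal A$ of at least $R^\circ_k/q^{2k}$ sets that have the same cardinality and pass through a common state $u$. For $T\in\mathcal A$, let $x_T$ be the string of a closed walk at $u$ whose set of transitions is $T$.

If $x_T\in L_{x_{T'}}$, then $T\subseteq T'$, and so $T=T'$. Distinct subfamilies of $\mathcal A$ thus give distinct unions, and $\log_2U_k\ge|\mathcal A|$.

Finally, consider the sample $\{x_T\mid T\in\mathcal A\}$. A $k$-TSS language containing $x_T$ and $x_{T'}$ also contains the string obtained by following both closed walks in turn. For $T\ne T'$, this string has more than $|T|$ distinct segments, so it is outside $\bigcup_{T\in\mathcal A}L_{x_T}$. No two sample strings can share a cluster, and $K_k\ge|\mathcal A|$.

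Together with Theorem 3, these bounds prove the claim. ∎

## 6 Case Study: Two Symbols

For $q=2$, the transformed weights give bounds that can be checked by hand.

**Proposition 3.** *For $q=2$, we have $1.640<\beta<1.654$ and $5.066<\mu<5.068$.*

*Proof.* Let $w$ be small with bound $\delta$, and let $a$ be as in Theorem 1. Order the vertices of $B_n$ by taking first a set as in (F1), and then the others in topological order. Write $\log P_w(B_n)=\sum_v\log(1+y(X_v,v))$, where $X_v$ is the set of vertices preceding $v$.

By Lemma 1, the first group contributes $O(2^n/n)$. For any later vertex $v$, all in-neighbours lie in $X_v$. The sets $A$ in (2) then consist of outgoing edges, which lead to distinct vertices. By Lemma 1,
$$|y(X_v,v)|\le\eta:=2|w(0,1)|\,\delta+|w(0,2)|\,\delta^2 .$$
Letting $n\to\infty$ gives $1-\eta\le e^a\le1+\eta$.

For the normalized weight (9), we take $\delta=0.6944$ and obtain $\eta<0.016$. By Lemma 7, $\beta^4=(115087/125^2)\,e^a$. So $7.247<\beta^4<7.484$, which gives the bounds on $\beta$.

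We next compute $M$. A block without a zero row or column consists of a binary $2\times2$ matrix and one free bit for each nonzero row or column of that matrix. Thus $M(0,0)=1+4\cdot4+4\cdot8+7\cdot16=161$. The other entries are obtained in the same way. With $(s,t)=(9,1)$,
$$M=\begin{pmatrix}161&17&1\\17&5&1\\1&1&1\end{pmatrix},\qquad QMQ^{\mathsf T}=\begin{pmatrix}1107712&-1792&-4976\\-1792&21920&1792\\-4976&1792&4976\end{pmatrix}.$$
After normalization, the second weight is small with bound $116944/1107712<0.106$, and $\eta<0.0004$. With $a$ now belonging to this weight, the proof of Theorem 2 and Lemma 7 give
$$\mu^4=4\lim_{n\to\infty}P_M(B_n)^{1/2^n}=4\,(1107712/82^2)\,e^a.$$
So $658.69<\mu^4<659.23$, which gives the bounds on $\mu$. ∎

For comparison, the number of binary $k$-test vectors is $\frac12(2^{5/2})^{2^k}$, and $2^{5/2}\approx5.657$. A vector takes $2.5\cdot2^k-1$ bits, whereas the language it denotes can be stored in about $2.341\cdot2^k$ bits, and no fewer in the worst case.

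## 7 Conclusion

We have counted the $k$-TSS languages, and the subshifts defined by segments of length $k$, up to a factor $1+o(1)$ over every alphabet with at least two symbols. Both results rest on Theorem 1, which applies to any small weight. For unions, Theorem 4 shows that clustering does not lower the growth constant in the worst case: there are $\beta^{(1+o(1))q^k}$ languages of single strings, and an optimal clustering may still have $\beta^{(1+o(1))q^k}$ parts.

The constants $\mu$ and $\beta$ are computable, but we have no closed form for them. For the five numbers of Theorem 4 we have obtained the growth constant and not an asymptotic equivalent. An equivalent for $R^\circ_k$ would follow from Theorem 3 if the probability that a random essential set is strongly connected has a positive limit. We leave this open.
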